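# Approximating rough differential equations with one Logsig-RNN for all time partitions

Claude

*Autonomous unpublished manuscript*

## Abstract

The Logsig-RNN of Liao, Lyons, Yang and Ni feeds the log-signatures of a path over a time partition to a recurrent neural network (RNN). Their universality theorem approximates the solution of a controlled differential equation by choosing a fine partition first and a network for that partition afterwards. We show that the network can be chosen first. One plain RNN, with no gates and with weights fixed once, serves every partition, however long or irregular. Its error is at most a prescribed tolerance plus the unavoidable discretization error. This holds for paths of any roughness $p$, already with log-signatures of the minimal degree $\lfloor p\rfloor$.

The theorem applies to every activation that is smooth and non-polynomial on some interval, such as tanh. For ReLU and other piecewise affine activations, it holds when $p<2$ at degree one, and fails at every degree when $p>2$. The network stores the signature in the phases of quasi-periodic oscillators, which a nonlinear buffer shields from the roughness of the input.

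## 1 Introduction

Recurrent networks are often viewed as discretized differential equations. A plain RNN with inputs $l_k$ and outputs $o_k$ has the form
$$h_{k+1}=\sigma(Ul_k+Wh_k+b),\qquad o_k=Vh_k,\qquad h_0=0. \tag{1}$$
A natural class of targets is given by the equations
$$dY_t=f(Y_t)\,dX_t,\qquad Y_0=y_0, \tag{2}$$
where $X$ is a rough path. These include stochastic differential equations (SDEs).

Liao, Lyons, Yang and Ni [18] take $l_k$ to be the degree-$M$ log-signature of $X$ over the $k$-th interval of a partition $\mathcal D$. Their Theorem 4.1 says that, for smooth $f$, $M>\lfloor p\rfloor$ and a fine enough $\mathcal D$, some RNN approximates $Y_T$ uniformly on a compact set. The proof imitates one step of a Taylor scheme. The one-step error is then multiplied by a constant depending on the number $N$ of intervals. The network is therefore tied to $N$, and refining the partition may ruin it.

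We remove this dependence. The difficulty is that (2) need not forget its past, so a network with fixed weights must keep its errors summable over arbitrarily many steps. Moreover, $\sum_k|l_k|$ is unbounded for rough inputs. Even a very small *relative* error in each step is then too large.

The main contributions are as follows.

1. **One network for all partitions.** A single RNN approximates the solution at every point of every partition, uniformly on a ball of $p$-rough paths, for any $M\ge\lfloor p\rfloor$ (Theorem 4.1).
2. **Products of unbounded length.** A single RNN computes running products in a free nilpotent group to any fixed accuracy, for sequences of any length subject to a variation bound (Theorem 4.2).
3. **Sharpness.** Neither the degree nor the discretization term can be improved (Example 5.1). Piecewise affine activations have critical roughness $2$ (Theorem 5.1).

### 1.1 Related Work

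#### 1.1.1 Approximation by recurrent networks

The classical theorem of Funahashi and Nakamura [9] fixes a finite horizon, as do recent quantitative bounds [14]. Results on unbounded horizons typically assume fading memory [10] or stability [11]. Already $Y=X$ has neither property. Abadie, Hutter and Bölcskei [1] run a fixed ReLU network for arbitrarily long, but on a static input. Tallec and Ollivier [24] derive gates from the requirement of invariance under time warping. Our result shows that approximate invariance, for inputs given as increments, needs no gates.

#### 1.1.2 Rough paths theory in machine learning

Linear functionals of the signature are universal [17]; see [4, 5] for recent dynamic and global versions. Neural controlled and rough differential equations [15, 20] and linear controlled equations [21] are stable under refinement of the partition. They obtain this from a product of state and input that is built into the update. The residual networks of [7] use a step size depending on the sequence length. Model (1) has neither feature. To our knowledge, universality uniformly over partitions has not previously been proved for it.

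#### 1.1.3 Memory in oscillators

Integrating a signal in the phase difference of oscillators is an idea from neuroscience [3]. Park, Ságodi and Sokół [22] propose quasi-periodic attractors, with a reference oscillator, as persistent memory in RNNs. We use this idea together with the classical methods of phase reduction and averaging [13]. The new ingredients are a buffer that turns a rough input into a slowly varying one, and a way of multiplying by stored values with errors controlled over all time.

## 2 The Log-Signature of a Path

### 2.1 A path with finite $p$-variation

Let $E=\mathbb R^d$ and $J=[0,T]$. Let $T^n(E)$ be the tensor algebra truncated at level $n$, with Euclidean norm $|\cdot|$ and coordinates indexed by words. Let $\mathfrak g^n\subset T^n(E)$ be the free step-$n$ nilpotent Lie algebra, and $G^n=\exp\mathfrak g^n$. Write $a^{(j)}$ for level $j$ of $a$. For $a,b\in\mathfrak g^n$, put
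$$a*b=\log(e^ae^b),\qquad \|a\|=\|e^a\|=\max_{1\le j\le n}|a^{(j)}|^{1/j}.$$
The dilation $\delta_t$ multiplies level $j$ by $t^j$. It respects $*$, and $\|\delta_ta\|=t\|a\|$.

Throughout, $C$ denotes a constant that may change from line to line. We have $\|a+b\|\le\|a\|+\|b\|$ and $\|a*b\|\le C(\|a\|+\|b\|)$, and $\|ta\|\le t^{1/n}\|a\|$ for $t\in[0,1]$. On bounded sets, $|a|\le C\|a\|$ and $\|a\|\le C|a|^{1/n}$. Expanding the exponentials gives
$$|a_1*\dots*a_k|\le C_A\sum_i|a_i|\qquad\text{whenever }\sum_i|a_i|\le A. \tag{3}$$

**Definition 2.1.** Let $p\ge1$. A (weakly geometric) *$p$-rough path* is a continuous path $X:J\to G^{\lfloor p\rfloor}$ with $X_0=1$ such that
$$\|X\|_{p,J}^p=\sup_{t_0<\dots<t_r}\sum_i\|X_{t_i}^{-1}X_{t_{i+1}}\|^p<\infty .$$

### 2.2 The log-signature and running products

For $n\ge\lfloor p\rfloor$, Lyons' extension theorem [8, Theorem 9.5] gives a unique continuous lift of $X$ to $G^n$ that starts at $1$ and has finite $p$-variation. Its $p$-variation on $[s,t]$ is at most $C\|X\|_{p,[s,t]}$. Its increments are the truncated signatures $S_n(X)_{s,t}$. Lower degrees are obtained by projection. The log-signature is $lS_n=\log S_n$, and $S(X)$ denotes the full signature over $J$.

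**Definition 2.2.** For a sequence $l=(l_k)_{k\ge0}$ in $\mathfrak g^n$, set $l_{j,j}=0$ and
$$l_{j,k}=l_j*\dots*l_{k-1},\qquad \operatorname{var}(l)^n=\sup_{k_0<\dots<k_r}\sum_i\|l_{k_i,k_{i+1}}\|^n .$$
Finite sequences are continued by zeros.

## 3 Logsig-RNN Network

**Model 3.1 (Logsig-RNN [18]).** Let $\mathcal D=(u_k)_{k=0}^N$ be a partition of $J$, with mesh $\Delta\mathcal D$. The Logsig-RNN of degree $M$ with parameters $\Theta=(U,W,b,V)$ computes
$$l_k=lS_M(X)_{u_k,u_{k+1}},\qquad 0\le k<N,$$
and returns the outputs $o_1,\dots,o_N$ of (1).

We include a bias, as does the approximation lemma used in [18]. The network is given neither $N$ nor the times $u_k$.

**Definition 3.1.** An activation $\sigma:\mathbb R\to\mathbb R$ is *admissible* if there is an open interval $I$ on which it is $C^\infty$ and is not a polynomial.

Examples are tanh, the logistic function, softplus, GELU, SiLU and ELU.

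## 4 Partition-Free Universality of the Logsig-RNN Network

Fix $y_0\in\mathbb R^{d'}$ and $f:\mathbb R^{d'}\to L(E,\mathbb R^{d'})$, and let $Y$ solve (2). We write $f\in C_b^r$ if $f$ and its derivatives up to order $r$ are bounded and continuous.

**Theorem 4.1 (Partition-Free Universality).** *Let $\sigma$ be admissible, $p\ge1$, $M\ge\lfloor p\rfloor$, $f\in C_b^{M+1}$ and $R>0$. There is a constant $C=C(d,f,p,M,R)$ with the following property. For every $\varepsilon>0$ there is one parameter set $\Theta$ such that*
$$\max_{1\le k\le N}|Y_{u_k}-o_k|\le\varepsilon+C\sum_{k=0}^{N-1}\|X\|_{p,[u_k,u_{k+1}]}^{M+1} \tag{4}$$
*for every $p$-rough path with $\|X\|_{p,J}\le R$, every $N$, and every partition $(u_k)_{k=0}^N$ of $J$.*

In particular, the partition may depend on the path.

**Corollary 4.1.** *Let $\sigma$ be admissible and $\varepsilon>0$.*

*(a) In Theorem 4.1, on any bounded set of $1/p$-Hölder rough paths, one network has error at most $\varepsilon+C(\Delta\mathcal D)^{(M+1)/p-1}$ for all $\mathcal D$.*

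*(b) Let $K$ be a set of $p$-rough paths that is compact in $p$-variation. Let $F:K\to\mathbb R$ be continuous and depend only on $S(X)$. There are $\delta>0$ and one Logsig-RNN of degree $\lfloor p\rfloor$ such that $|F(X)-o_N|\le\varepsilon$ for all $X\in K$ and all $\mathcal D$ with $\Delta\mathcal D\le\delta$.*

*(c) Let (2) be a Stratonovich SDE driven by time and Brownian motion, with $f\in C_b^3$. There are $\delta>0$ and one Logsig-RNN of degree $2$ such that, with probability at least $1-\varepsilon$, the bound $\max_k|Y_{u_k}-o_k|\le\varepsilon$ holds simultaneously for all $\mathcal D$ with $\Delta\mathcal D\le\delta$.*

Up to the discretization error, $Y_{u_k}$ is close to a linear functional of $e^{l_0}\cdots e^{l_{k-1}}$, computed at a high level $n$. The essential step is therefore the following result.

**Theorem 4.2 (Running Product Theorem).** *Let $\sigma$ be admissible, $n\ge1$ and $R,\varepsilon>0$. There is an RNN (1), with inputs in $\mathfrak g^n$ and outputs in $T^n(E)$, such that*
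$$|o_k-e^{l_0}e^{l_1}\cdots e^{l_{k-1}}|\le\varepsilon\qquad\text{for all }k\ge1$$
*and every finite sequence $l$ with $\operatorname{var}(l)\le R$.*

The input is first dilated to a small size $\eta$. The network then has three parts.

1. A **buffer** $r_k$ accumulates the input and releases $\lambda_k=|r_k|^mr_k$ at each step, where $m$ is large. Whatever the input, the sequence $\lambda$ has very small total variation.
2. **Oscillators** add up slowly varying signals in their phases. Their response depends on the current phase, but this dependence averages out.
3. **Resonant filters** multiply a slowly varying signal by $e^{\pm i\phi}$, where $\phi$ is a stored phase.

Together they solve a triangular system whose solution agrees with the running product up to $O(\eta^{n+1})$. Undoing the dilation leaves an error $O(\eta)$. The proofs are in Appendices B and C.

## 5 Sharpness

In this section $d\ge2$. The path $S_n(X)_{0,t}$ solves a linear equation of the form (2). On a ball of rough paths its vector fields can be cut off, so we may take $f\in C_b^\infty$.

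### 5.1 The degree and the discretization term

**Example 5.1.** Let $a$ be a homogeneous Lie element of degree $M+1$ with $|a|=1$, and take $Y=S_{M+1}(X)$.

If $M<\lfloor p\rfloor$, the two $p$-rough paths $e^{\pm ta}$ have $l_k=0$ for every partition, but different values of $Y_T$. So the degree $\lfloor p\rfloor$ is necessary.

If $M\ge\lfloor p\rfloor$, Chow's theorem gives two loops of finite length with step-$(M+1)$ signatures $e^{\pm a}$. Scale either loop by $N^{-1/p}$ and run through it once on each of $N$ intervals. The $p$-variation is bounded uniformly in $N$, all $l_k$ vanish, and $Y_T=1\pm N^{1-(M+1)/p}a$. Any function of $(l_k)$ thus has error at least $N^{1-(M+1)/p}$ on one of the two paths. This is the order of the sum in (4).

### 5.2 Piecewise affine activations

**Theorem 5.1.** *Let $\sigma$ be continuous and piecewise affine with finitely many pieces, but not affine.*

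*(a) If $p<2$ and $M=1$, the conclusion of Theorem 4.1 holds.*

*(b) If $p>2$, there are $f\in C_b^\infty$ and a set $K$, compact in $p$-variation, with the following property. For every $M$, every $\Theta$ and every $\delta>0$, some $X\in K$ and some uniform partition of mesh at most $\delta$ give $|Y_T-o_N|\ge1/2$.*

Part (b) applies to hard tanh, which is a sigmoid in the sense of [18]. Activations that are equally universal for a fixed partition can therefore differ once the partition is free. The proof is in Appendix D.

## 6 Conclusion

The weights of a Logsig-RNN need not depend on how the path is sampled. With an admissible activation, one network attains the optimal order of discretization error on all partitions, up to any prescribed tolerance.

This is a result on expressive power in exact arithmetic. The weights are finely tuned, and we make no claim about width, noise or training. The endpoint $p=2$ of Theorem 5.1 remains open.

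# Appendix

## A Preliminaries of Rough Paths Theory

We use the following published results. In (R1) and (R2), $M\ge\lfloor p\rfloor$ and $f\in C_b^{M+1}$.

**(R1)** [8, Chapters 8–10]. Equation (2) has a unique solution. On a ball $\|X\|_{p,J}\le R$, the paths $Y$ and $S_n(X)_{0,\cdot}$ are uniformly continuous functions of $X$ for the uniform distance. Their terminal values are invariant under reparametrization. Reversing $X$ inverts both the flow and the signature.

**(R2)** [8, Theorem 10.30]. The step-$M$ Euler scheme $\hat Y$ on $\mathcal D$, which depends on $X$ only through $(l_k)$, satisfies
$$\max_k|Y_{u_k}-\hat Y_{u_k}|\le C(d,f,p,M,R)\sum_k\|X\|_{p,[u_k,u_{k+1}]}^{M+1}.$$

**(R3)** [8, Chapter 7]. Every $g\in G^n$ is the step-$n$ signature of a path of length at most $C\|g\|$.

**(R4)** [2, Theorem 1.1]. If a rough path $Z$ has $S(Z)=1$, then $Z=\psi\circ\varphi$, where $\varphi$ is a continuous loop in an $\mathbb R$-tree and $\psi$ is a map on that tree.

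We also use an elementary *replacement rule*. On each interval of a partition, replace a group-valued path by one with the same endpoints and with $q$-variation at most $C$ times the norm of the increment. Then the total $q$-variation grows by at most a constant factor. To see this, split each increment at the first and last partition points it contains.

The next lemma is a form of the signature approximation theorem [17].

**Lemma A.1.** *Let $q\ge1$, $f\in C_b^{\lfloor q\rfloor+1}$ and $R,\varepsilon>0$. There are $n>q$ and a linear map $\ell$ such that $|Y_T-\ell(S_n(X)_{0,T})|\le\varepsilon$ whenever $\|X\|_{q,J}\le R$.*

*Proof.* After reparametrization, the paths lie in a closed $1/q$-Hölder ball. This ball is compact for the uniform distance, and $Y_T$ and the signature coordinates are continuous on it by (R1). By the shuffle identity, the coordinates span a unital algebra. By Stone–Weierstrass, it suffices to show that $S(X)$ determines $Y_T$.

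Concatenating one path with the reversal of another, we must show that the flow along $Z$ is the identity when $S(Z)=1$. We follow the argument of [2, Section 3.3]. Write $Z=\psi\circ\varphi$ by (R4). For a partition $\mathcal D$, consider the finite tree spanned by $\varphi(\mathcal D)$, whose vertices are $\varphi(\mathcal D)$ and the branch points.

Let $s_0=0$, and let $s_{i+1}$ be the first time after $s_i$ at which $\varphi$ visits a vertex other than $\varphi(s_i)$. There are finitely many such times, and the $\varphi(s_i)$ form a closed walk along edges. Every $u\in\mathcal D\cap[s_i,s_{i+1})$ has $Z_u=Z_{s_i}$. Hence the oscillation of $Z$ on these intervals, and after the last $s_i$, tends to zero with $\Delta\mathcal D$.

For each edge, choose by (R3) a path realizing the increment of $\psi$, and use its reversal for the opposite direction. Along the walk, this gives a path of finite length. Its flow is the identity, because a closed walk in a tree cancels by removing backtracks. As $\Delta\mathcal D\to0$, the lifts of these paths converge uniformly to $Z$. Their $q$-variations are bounded by the replacement rule. Now apply (R1). ∎

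## B Proof of the Running Product Theorem

### B.1 Auxiliary Lemmas

A *shallow network* is a map $x\mapsto A\sigma(Bx+b)$. It is *regular* on a compact set if all its pre-activations lie in $I$ there. Shallow networks include the constants. They are closed under linear combinations and under composition with affine maps.

Any system
$$s_{k+1}=\Phi(s_k,l_k), \tag{5}$$
with $\Phi$ a shallow network and $s_0$ fixed, is realized by an RNN (1). Indeed, write $\Phi(s,l)-s_0=A\sigma(Bs+Ul+b)$. Then $s_k=s_0+Ah_k$, where $h_0=0$ and $h_{k+1}=\sigma(Ul_k+BAh_k+b+Bs_0)$.

The first lemma is standard; see [23].

**Lemma B.1.** *Let $K$ be compact and let $P$ be $C^r$ near $K$.*

*(a) $P$ is a limit in $C^r(K)$ of shallow networks regular on $K$.*

*(b) If $K$ is a ball about $0$, some network regular on $K$ has the same derivatives at $0$ as $P$ up to order $r$.*

*(c) If $r\ge1$, there is a network with $\mathcal B(z,v)=b(z)v+O(v^2)$ uniformly on $K\times[-1,1]$, where $b$ is smooth and as close to $P$ on $K$ as we wish.*

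*Proof.* For each $j$, choose $b_j\in I$ with $\sigma^{(j)}(b_j)\neq0$. The $j$-th difference quotients of $t\mapsto\sigma(b_j+t\,w\cdot x)$ at $0$, with small step, are regular networks. They converge in $C^r(K)$ to $\sigma^{(j)}(b_j)(w\cdot x)^j$. Such powers span the polynomials, which are dense. This proves (a).

The $r$-jets at $0$ of regular networks therefore form a dense subspace of a finite-dimensional space, which proves (b). For (c), approximate $P(z)v$ in $C^1$ by a regular network $\mathcal N$, and take $\mathcal N(z,v)-\mathcal N(z,0)$. ∎

Identify $\mathbb R^2$ with $\mathbb C$, and put $\mathbb T=\mathbb R/2\pi\mathbb Z$ and $\omega=\pi(\sqrt5-1)$. The number $\omega/2\pi$ is badly approximable:
$$|e^{ij\omega}-1|\ge c/|j|\qquad(j\in\mathbb Z\setminus\{0\}). \tag{6}$$
We use two theorems from dynamical systems.

**(D1)** [12, Theorem 4.1]. Suppose a smooth local diffeomorphism rotates an invariant circle and contracts the normal direction. Then every sufficiently $C^{10}$-close map has a nearby invariant $C^{10}$ circle, on which it is a diffeomorphism. This circle is the maximal invariant set in a fixed neighbourhood. It tends to the original circle in $C^1$ as the perturbation tends to zero.

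**(D2)** (Herman–Yoccoz [25]). An orientation-preserving $C^{10}$ circle diffeomorphism with badly approximable rotation number is conjugate to a rotation by a $C^8$ diffeomorphism.

**Lemma B.2 (Oscillator).** *There are a compact annulus $\mathcal A\subset\mathbb C$, $C^7$ coordinates $(\theta,\rho)$ near $\mathcal A$ identifying it with $\mathbb T\times[-\rho_0,\rho_0]$, and a network $F$ regular on $\mathcal A$, such that on $\mathcal A$*
$$\theta\circ F=\theta+\omega+O(\rho^2),\qquad|\rho\circ F|\le\tfrac34|\rho|.$$

*Proof.* Let $F_*(re^{it})=\frac{1+r}2e^{i(t+\omega)}$ for $\frac12\le r\le2$. Fix a small $\alpha_0>0$. Choose a regular network $F_0$ so close to $F_*$ that its angular error is less than $\alpha_0$ and (D1) applies to all the networks $F_\alpha=e^{i\alpha}F_0$ with $|\alpha|\le\alpha_0$.

Their invariant circles are uniformly Lipschitz graphs $r=g_\alpha(t)$. A limit of invariant graphs is invariant, so maximality shows that $g_\alpha$ is continuous in $\alpha$. The mean rotation angle is then continuous in $\alpha$. It is below $\omega$ at $-\alpha_0$ and above $\omega$ at $\alpha_0$. Let $F=F_\alpha$ for a value at which it equals $\omega$.

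Put $\rho=r-g_\alpha(t)$. By (D2), there is an angle $\vartheta=\vartheta(t)$ such that
$$\vartheta\circ F=\vartheta+\omega+A(\vartheta)\rho+O(\rho^2),\qquad \rho\circ F=B(\vartheta)\rho+O(\rho^2).$$
Here $A,B\in C^7$, and $|B|\le2/3$ if the perturbation is small. The series
$$\gamma(\vartheta)=\sum_{j\ge0}A(\vartheta+j\omega)\prod_{0\le i<j}B(\vartheta+i\omega)$$
converges in $C^7$, since its $j$-th term has $C^7$ norm $O((1+j)^7(2/3)^j)$. It solves $\gamma=A+B\,\gamma(\cdot+\omega)$. Take $\theta=\vartheta+\gamma(\vartheta)\rho$ and $\rho_0$ small. ∎

The next two lemmas concern sequences in $\mathfrak g^n$. Their constants depend only on $n$ and $d$.

**Lemma B.3 (Ideal buffer).** *Let $\kappa_k\in[0,\frac12]$, and define*
$$r_0=0,\qquad r_{k+1}=((1-\kappa_k)r_k)*l_k,\qquad\lambda_k=\kappa_kr_k .$$
*Then $\lambda_{0,k}*r_k=l_{0,k}$, and*
$$\sup_k\|r_k\|^n+\sum_k\kappa_k\|r_k\|^n+\operatorname{var}(\lambda)^n\le C\operatorname{var}(l)^n .$$

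*Proof.* Since $(1-\kappa_k)r_k=(-\lambda_k)*r_k$, we have
$$\lambda_{j,k}*r_k=r_j*l_{j,k}. \tag{7}$$
Cut time into blocks $[s_i,s_{i+1})$ on which $\frac12\le\sum\kappa_k\le1$, with possibly a last, infinite block on which the sum is at most $\frac12$. With suprema over $s_i\le k\le s_{i+1}$, put
$$a_i=\|r_{s_i}\|,\qquad b_i=\sup_k\|r_k\|,\qquad c_i=\sup_k\|l_{s_i,k}\|.$$
Then $\sum_i c_i^n\le\operatorname{var}(l)^n$. We claim that, for a constant $\gamma<1$,
$$b_i\le C\max(a_i,c_i),\qquad a_{i+1}\le\max(\gamma a_i,Cc_i), \tag{8}$$
the second inequality being for finite blocks.

By dilation, with the $\kappa_k$ held fixed, assume $\max(a_i,c_i)=1$. The case where both vanish is trivial. Put $s=s_i$, $\Lambda_k=\lambda_{s,k}$ and $y_k=r_s*l_{s,k}$. Then $y_k$ is bounded, $r_k=(-\Lambda_k)*y_k$, and
$$\Lambda_{k+1}=\Lambda_k*(\kappa_kr_k)=\Lambda_k+\kappa_k\Psi(\Lambda_k,y_k,\kappa_k)$$
for a polynomial $\Psi$. Level $j$ of $\Psi$ is $-\Lambda^{(j)}$ plus a polynomial in $y$, $\kappa$ and the lower levels of $\Lambda$. By induction on $j$, we get $\Lambda^{(j)}_{k+1}=(1-\kappa_k)\Lambda_k^{(j)}+\kappa_kO(1)$. So $\Lambda_k$ and $r_k$ are bounded on the block. This is the first inequality.

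Now compare with the solution $r^0$ that starts from $r_s$ and receives zero input. It is $r^0_k=r_s\prod_{s\le j<k}(1-\kappa_j)$. Since $|y_k-r_s|\le Cc_i$ and $\sum\kappa_k\le1$, the discrete Gronwall inequality for $\Lambda$ gives $|r_k-r_k^0|\le Cc_i$. Hence
$$a_{i+1}\le e^{-1/(2n)}a_i+Cc_i^{1/n}.$$
Fix $\gamma\in(e^{-1/(2n)},1)$. If $c_i$ is below a small constant, then $a_i=1$ and $a_{i+1}\le\gamma a_i$. Otherwise $a_{i+1}\le b_i\le Cc_i$. This proves (8).

As $a_0=0$, summing $n$-th powers in (8) gives $\sum_i b_i^n\le C\operatorname{var}(l)^n$. This bounds the first two terms in the lemma.

For the third term, take a family of non-overlapping intervals $[j,k]$. If $j$ and $k$ both lie in block $i$, then (3) and dilation give
$$\|\lambda_{j,k}\|^n\le Cb_i^n\sum_{j\le t<k}\kappa_t .$$
For the other intervals, (7) gives $\|\lambda_{j,k}\|\le C(\|r_j\|+\|l_{j,k}\|+\|r_k\|)$. Each block contains at most one left endpoint and one right endpoint of these intervals. Summing finishes the proof. ∎

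**Lemma B.4.** *Let $\tilde l_k=l_k*\zeta_k$ and $Z=\sum_k\|\zeta_k\|$. Then $\operatorname{var}(\tilde l)\le C(\operatorname{var}(l)+Z)$. If $\operatorname{var}(l)+Z\le1$, then also $|\tilde l_{0,k}-l_{0,k}|\le CZ$.*

*Proof.* We have $\tilde l_{j,k}=\zeta'_j*\dots*\zeta'_{k-1}*l_{j,k}$, where $\zeta_i'=l_{j,i+1}*\zeta_i*(-l_{j,i+1})$ is linear in $\zeta_i$. Put
$$\mu=\max_{j\le i\le k}\|l_{j,i}\|+\sum_{j\le i<k}\|\zeta_i\|.$$
If $\mu\le1$, then $|\zeta_i'|\le C\|\zeta_i\|$, and (3) gives $|\tilde l_{j,k}-l_{j,k}|\le C\sum_{j\le i<k}\|\zeta_i\|$. This proves the second claim. In general, dilating to $\mu=1$ shows that $\|\tilde l_{j,k}\|\le C\mu$. Sum the $n$-th powers over non-overlapping intervals. ∎

### B.2 The buffer

Fix $n$. For the rest of Appendix B, the input is a finite sequence with $\operatorname{var}(l)\le\eta$, and $\eta$ is sufficiently small. Put
$$Q=4(n+1),\qquad\tau=\eta^Q,\qquad\nabla v_k=v_{k+1}-v_k .$$
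All sequences below depend on $l$ and $\eta$. **Constants do not depend on $l$, $\eta$ or $k$.**

Write $v\in\mathcal L^q$ if $\sum_k|v_k|^q\le C\tau$. Such sequences tend to zero uniformly as $\eta\to0$. The classes $\mathcal L^q$ are vector spaces and increase with $q$. Young's inequality gives
$$\mathcal L^{4/3}\cdot\mathcal L^{4/3}\subset\mathcal L^{4/3}\cdot\mathcal L^4\subset\mathcal L^1. \tag{9}$$

**Definition B.1.**

- A sequence is *computed* if it is a linear function of the state of a system (5). The system and the linear function must not depend on $l$ or $\eta$.
- A sequence is *available* if it differs from a computed one by an element of $\mathcal L^1$.
- A sequence $v$ is *slow* if $v\in\mathcal L^{4/3}$ and $\nabla v\in\mathcal L^1$.
- We write $v\sim y$ if $v-y=\nabla c+\zeta$ with $c\in\mathcal L^4$ and $\zeta\in\mathcal L^1$.

Finitely many systems (5) can run side by side, and computed sequences can drive new state variables. All four notions respect linear combinations and real parts.

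If $g$ is bounded and $\nabla g\in\mathcal L^{4/3}$, then multiplication by $g$ preserves slowness and the relation $\sim$. This follows from (9) and the identity $\nabla(gc)_k=g_k\nabla c_k+c_{k+1}\nabla g_k$.

**Lemma B.5 (Buffer).** *There are a computed sequence $r$ and a slow, available sequence $\lambda$, both in $\mathfrak g^n$, such that*
$$\|r_k\|+\operatorname{var}(\lambda)\le C\eta,\qquad|\lambda_{0,k}*r_k-l_{0,k}|\le C\tau .$$

*Proof.* Let $m=3nQ$, which is even. By Lemma B.1(b), choose a network with
$$\Phi(r,l)=((1-|r|^m)r)*l+O\big((|r|+|l|)^{n(m+Q)}\big)\qquad(|r|,|l|\le1).$$
Set $r_0=0$, $r_{k+1}=\Phi(r_k,l_k)$, $\kappa_k=|r_k|^m$ and $\lambda_k=\kappa_kr_k$. Define $\zeta_k$ by $r_{k+1}=((1-\kappa_k)r_k)*l_k*\zeta_k$. Whenever $|r_k|\le\frac12$,
$$\|\zeta_k\|\le C(|r_k|+|l_k|)^{m+Q}. \tag{10}$$

Suppose that $|r_i|\le\frac12$ for $i<k$ and $\sum_{i<k}\|\zeta_i\|\le\eta$. Apply Lemmas B.3 and B.4 to the first $k$ steps. They give $\|r_i\|\le C\eta$ for $i\le k$, and $\sum_{i<k}|r_i|^{m+n}\le C\eta^n$. Therefore
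$$\sum_{i\le k}|r_i|^q\le C_q\,\eta^{q-m}\qquad(q\ge m+n). \tag{11}$$
For small $\eta$ we get $|r_k|\le\frac12$. By (10), (11) and $\sum_i|l_i|^n\le C\eta^n$, we also get $\sum_{i\le k}\|\zeta_i\|\le C\tau\le\eta$. By induction, these bounds hold for all $k$. Lemmas B.3 and B.4 now give both estimates in the statement.

Next we show that $\lambda$ is slow. By (11), $\sum_k|\lambda_k|^{4/3}\le C\eta^{m/3}\le C\tau$. Moreover,
$$|\nabla\lambda_k|\le C(\kappa_k+\kappa_{k+1})|\nabla r_k|,\qquad|\nabla r_k|\le C(|l_k|+|\lambda_k|+|\zeta_k|).$$
The $\ell^n$ norm of $\nabla r$ is at most $C\eta$. By (11), the $\ell^{n/(n-1)}$ norm of $\kappa$ is at most $C\eta^{m/n}\le C\tau$. For $n=1$ this is the supremum norm, and the bound follows from $|r_k|\le C\eta$. Hölder's inequality gives $\nabla\lambda\in\mathcal L^1$.

Finally, choose a network $\mathcal N(r)=|r|^mr+O(|r|^{m+Q})$, and add the state $\hat\lambda_0=0$, $\hat\lambda_{k+1}=\mathcal N(r_k)$. Then $\hat\lambda_{k+1}-\lambda_{k+1}=-\nabla\lambda_k+O(|r_k|^{m+Q})$ lies in $\mathcal L^1$. So $\lambda$ is available. ∎

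### B.3 Computing with phases

**Definition B.2.** A real sequence $\phi$ is a *stored phase* if $\phi_0=0$, $\nabla\phi\in\mathcal L^{4/3}$, and there is a computed sequence $z_k\in\mathcal A$ with
$$\theta(z_k)=\theta_k:=k\omega+\phi_k\pmod{2\pi},\qquad\rho(z)\in\mathcal L^{4/3}.$$

The zero sequence is a stored phase: iterate $F$ from the point $\theta=\rho=0$. Call this reference orbit $z^0$.

**Lemma B.6 (Averaging).** *Let $G\in C^4(\mathbb T,\mathbb C)$ have mean $1$. If $v$ is slow and $\nabla\phi\in\mathcal L^{4/3}$, then $G(k\omega+\phi_k)v_k\sim v_k$.*

*Proof.* By (6) and Fourier series, $G-1=H(\cdot+\omega)-H$ for some $H\in C^1$. With $\theta_k=k\omega+\phi_k$,
$$(G(\theta_k)-1)v_k=\nabla(H(\theta)v)_k-H(\theta_{k+1})\nabla v_k+O(|\nabla\phi_k||v_k|).$$
Here $H(\theta)v\in\mathcal L^4$, and the last two terms are in $\mathcal L^1$. ∎

**Lemma B.7 (Integration).** *If $v$ is real, slow and available, there is a stored phase $\phi$ with $\nabla\phi\sim v$.*

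*Proof.* Let $\hat v$ be computed, with $\hat v-v\in\mathcal L^1$. By Lemma B.1(c), choose $\mathcal B(z,v)=b(z)v+O(v^2)$ with $b(z)$ close to the coordinate vector $\partial_\theta$ at $F(z)$. On the circle $\rho=0$, the expression $D\theta(F(z))\,b(z)$ is a $C^6$ function $G$ of $\theta(z)$, close to $1$. Rescale $\mathcal B$ so that $G$ has mean exactly $1$. Define
$$z_0=z_0^0,\qquad z_{k+1}=F(z_k)+\mathcal B(z_k,\hat v_k).$$
With $\rho_k=\rho(z_k)$, we have $|\rho_{k+1}|\le\frac34|\rho_k|+C|\hat v_k|$. So $z_k$ stays in $\mathcal A$ for small $\eta$, and Young's convolution inequality gives $(\rho_k)\in\mathcal L^{4/3}$. Also,
$$\theta(z_{k+1})-\theta(z_k)-\omega=G(\theta(z_k))\hat v_k+O(\rho_k^2+\hat v_k^2)\pmod{2\pi}.$$
Let $\phi_0=0$, and let $\nabla\phi_k$ be the small real number on the right. Then $\phi$ is a stored phase, and $\nabla\phi\sim v$ by (9) and Lemma B.6. ∎

**Lemma B.8 (Multiplication).** *Let $v$ be slow and available, let $\phi^1,\dots,\phi^j$ be stored phases, and let $P$ be a trigonometric polynomial. There is a slow, available $y$ with $y\sim P(\phi^1,\dots,\phi^j)v$. It can be taken real if $P$ and $v$ are real.*

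*Proof.* We first prove the following claim.

*Let $\mu\in\mathbb Z$ and $\nu=\pm1$, and let $\phi$ be a stored phase. If $v$ is slow and $(e^{i\mu k\omega}v_k)$ is available, there is a slow $y\sim e^{i\nu\phi}v$ such that $(e^{i(\mu+\nu)k\omega}y_k)$ is available.*

Let $z$ store $\phi$. Let $\hat v$ be computed, with $(\hat v_k-e^{i\mu k\omega}v_k)\in\mathcal L^1$. Take the network of Lemma B.1(c) with $b$ close to $e^{i\nu\theta}$. Extend it to complex $v$ as $\mathcal B(z,\operatorname{Re}v)+i\mathcal B(z,\operatorname{Im}v)$, so that $\mathcal B(z,v)=b(z)v+O(|v|^2)$. Multiply it by a complex constant so that $G=e^{-i\nu\theta}b$, restricted to the circle $\rho=0$, has mean $1$ in $\theta$.

Choose a network $\mathcal N(x)=x-|x|^2x+O(|x|^4)$ on $\mathbb C$. With $\beta=e^{i(\mu+\nu)\omega}$, define
$$x_0=0,\qquad x_{k+1}=\beta\big(\mathcal N(x_k)+\mathcal B(z_k,\hat v_k)\big).$$
Put $\xi_k=\beta^{-k}x_k$ and $y_k=|\xi_k|^2\xi_k$. Then
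$$\nabla\xi_k=-y_k+O(|\xi_k|^4)+\beta^{-k}\mathcal B(z_k,\hat v_k). \tag{12}$$
For a small constant $c_0$, the bound $|\xi_k|\le c_0$ implies
$$|\xi_{k+1}|\le|\xi_k|-\tfrac12|\xi_k|^3+C|\hat v_k|.$$
The function $t-t^3/2$ increases on $[0,c_0]$. Hence $|\xi_k|\le c_0$ for all $k$ once $\eta$ is small. Squaring and using Young's inequality gives
$$|\xi_{k+1}|^2\le|\xi_k|^2-\tfrac14|\xi_k|^4+C|\hat v_k|^{4/3}.$$
Summing shows that $\xi\in\mathcal L^4$. Thus $y\in\mathcal L^{4/3}$, and $\nabla\xi\in\mathcal L^{4/3}$ by (12). Since $|\nabla y_k|\le C(|\xi_k|+|\xi_{k+1}|)|\nabla\xi_k|$, (9) shows that $y$ is slow.

Modulo $\mathcal L^1$, the last term of (12) equals $G(\theta_k)e^{i\nu\phi_k}v_k$. Here we use $\rho(z)\in\mathcal L^{4/3}$ and $e^{-i\nu k\omega}=e^{-i\nu\theta_k}e^{i\nu\phi_k}$. The sequence $e^{i\nu\phi}v$ is slow and $\nabla\xi\sim0$. So (12) and Lemma B.6 give $y\sim e^{i\nu\phi}v$.

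For availability, choose $\mathcal N'(x)=|x|^2x+O(|x|^4)$ and add the state $x'_0=0$, $x'_{k+1}=\beta\mathcal N'(x_k)$. Then
$$|x'_{k+1}-\beta^{k+1}y_{k+1}|\le|\nabla y_k|+C|\xi_k|^4,$$
which is in $\mathcal L^1$. This proves the claim.

Apply the claim with $(\mu,\nu)=(0,\pm1)$ and phase $\phi$. Then apply it with $(\mu,\nu)=(\pm1,\mp1)$ and phase zero. The result is a slow, available $y\sim e^{\pm i\phi}v$. Multiplication by $e^{\pm i\phi}$ preserves $\sim$, so repeating this step treats every monomial of $P$. Take linear combinations and, in the real case, the real part. ∎

### B.4 Proof of Theorem 4.2

**Step 1: a trigonometric signature equation.** Let $\chi$ be the degree-$n$ Taylor polynomial of $\arcsin$, evaluated at $\sin x$. It is a trigonometric polynomial with $\chi(x)=x+O(x^{n+1})$. In coordinates $y=(y^w)$ indexed by words of length $1,\dots,n$, define the vector fields
$$\mathcal V_i=\frac{\partial}{\partial y^i}+\sum_{1\le|w|<n}\chi(y^w)\frac{\partial}{\partial y^{wi}},\qquad1\le i\le d.$$
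For a word $w=i_1\cdots i_j$, put $P_w=\mathcal V_{i_1}\cdots\mathcal V_{i_j}\mathrm{Id}$. The step-$n$ Euler map is
$$\mathcal E(y,a)=y+\sum_{1\le|w|\le n}(e^a)^wP_w(y),\qquad a\in\mathfrak g^n .$$
The values $P_w(0)$ are unchanged if $\chi(x)$ is replaced by $x$. With that replacement, the fields are those of the signature equation. Hence
$$\mathcal E(0,a)=e^a-1. \tag{13}$$
For $\|a\|,\|b\|\le1$, uniformly in $y$,
$$\operatorname{Lip}\mathcal E(\cdot,b)\le1+C\|b\|,\qquad|\mathcal E(\mathcal E(y,a),b)-\mathcal E(y,a*b)|\le C(\|a\|+\|b\|)^{n+1}. \tag{14}$$
The first bound is immediate. For the second, represent $e^a$ and $e^b$ by paths as in (R3). By Taylor's formula, the flow along a path of length $L$ differs from its Euler map by $O(L^{n+1})$. Apply this to the two paths and to their concatenation.

**Step 2: solving the equation in phases.** Take $r$ and $\lambda$ from Lemma B.5. The component $P_w^{w'}$ is a real trigonometric polynomial in coordinates whose words are shorter than $w'$. By induction on $|w'|$, Lemmas B.8 and B.7 therefore give stored phases $\phi=(\phi^{w'})$ with
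$$\nabla\phi_k\sim\sum_w\lambda_k^wP_w(\phi_k).$$
Let $c\in\mathcal L^4$ be the sequence appearing in this relation, and put $\psi=\phi-c$. Replacing $\phi$ by $\psi$ on the right costs $O(|c_k||\lambda_k|)$. Replacing $\lambda_k$ by $e^{\lambda_k}-1$ costs $O(|\lambda_k|^2)$. By (9),
$$\psi_{k+1}=\mathcal E(\psi_k,\lambda_k)+\zeta_k\qquad\text{for some }\zeta\in\mathcal L^1 .$$

**Step 3: the accumulated error.** We adapt Davie's argument [6]. Let $\Omega(j,k)=\operatorname{var}(\lambda_j,\dots,\lambda_{k-1})^n$. This function is superadditive and at most $C\eta^n$. Put $D_{j,k}=|\psi_k-\mathcal E(\psi_j,\lambda_{j,k})|$ and $x=\Omega(j,k)^{1/n}$. We claim that, for a constant $A$,
$$D_{j,k}\le(1+Ax)\sum_{j\le t<k}|\zeta_t|+Ax^{n+1}. \tag{15}$$

We use induction on $k-j$, the case $k=j$ being trivial. Let $i$ be the largest index in $[j,k)$ with $\Omega(j,i)\le x^n/2$. By superadditivity, $\Omega(i+1,k)\le x^n/2$ as well. Two applications of (14) give
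$$D_{j,k}\le(1+C_1x)\big(D_{j,i}+|\zeta_i|+D_{i+1,k}\big)+C_1x^{n+1}.$$
By the induction hypothesis, the bracket is at most $(1+2^{-1/n}Ax)\sum_{j\le t<k}|\zeta_t|+2^{-1/n}Ax^{n+1}$. So (15) follows provided that
$$C_1+2^{-1/n}(1+C_1x)A\le A.$$
This holds for a large $A$ and all small $\eta$.

Now $|c_k|\le C\tau^{1/4}=C\eta^{n+1}$ and $\psi_0=-c_0$. From (13), (14) and (15),
$$1+\phi_k=e^{\lambda_{0,k}}+O(\eta^{n+1}).$$
Together with Lemma B.5, this gives, uniformly in $k$,
$$(1+\phi_k)\,e^{r_k}e^{l_k}=e^{l_0}\cdots e^{l_k}+O(\eta^{n+1}). \tag{16}$$

**Step 4: the output.** Let $z^w$ store $\phi^w$. For small $\eta$ we have $|\phi_k^w|\le1$, so
$$\phi_k^w=\arcsin\sin\big(\theta(z_k^w)-\theta(z_k^0)\big).$$
The left side of (16) is thus a continuous function $\Psi$ of $z^0_k$, $(z^w_k)_w$, $r_k$ and $l_k$. These variables stay in a fixed compact set.

Given inputs with $\operatorname{var}(l)\le R$, apply the linear map $\delta_{\eta/R}$ to them before they enter the system. By (16), $\delta_{R/\eta}\Psi$ is within $C\eta$ of the running product of the original inputs. Fix $\eta$ so that $C\eta\le\varepsilon/2$. Approximate $\delta_{R/\eta}\Psi$ within $\varepsilon/2$ on the compact set by a shallow network. Let this network define one more state variable $o_{k+1}$, with $o_0=0$. The whole system has the form (5), so it is realized by an RNN (1). ∎

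## C Proof of Partition-Free Universality

*Proof of Theorem 4.1.* Put $q=\max(p,M)$, so that $\lfloor q\rfloor=M$. Given $X$ and $\mathcal D$, define a path in $G^M$ by
$$X_t^{\mathcal D}=e^{l_0}\cdots e^{l_{k-1}}\exp\Big(\frac{t-u_k}{u_{k+1}-u_k}\,l_k\Big),\qquad t\in[u_k,u_{k+1}]. \tag{17}$$
It agrees with $S_M(X)_{0,t}$ at the partition points. Since $\|sl_k\|\le s^{1/M}\|l_k\|$ for $s\in[0,1]$, and $q\ge M$,
$$\|X^{\mathcal D}\|_{q,[u_k,u_{k+1}]}\le\|l_k\|\le C\|X\|_{p,[u_k,u_{k+1}]}.$$
By the replacement rule, $\|X^{\mathcal D}\|_{q,J}\le R_1$ for some $R_1=R_1(d,p,M,R)$.

Let $Y^{\mathcal D}$ solve (2) driven by $X^{\mathcal D}$. The paths $X$ and $X^{\mathcal D}$ have the same step-$M$ Euler scheme on $\mathcal D$. Applying (R2) to both gives
$$\max_k|Y_{u_k}-Y^{\mathcal D}_{u_k}|\le C\sum_k\|X\|_{p,[u_k,u_{k+1}]}^{M+1}. \tag{18}$$

Take $n$ and $\ell$ from Lemma A.1 for $q$, $R_1$ and $\varepsilon/2$. Regard each $l_k$ as an element of $\mathfrak g^n$ whose levels above $M$ vanish. Read in $G^n$, formula (17) defines a lift of $X^{\mathcal D}$ with finite $q$-variation. By uniqueness, it is the Lyons lift.

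This has two consequences. First, since $n>q$, we have $\operatorname{var}(l)\le R_2$ in $\mathfrak g^n$, with $R_2$ independent of $X$ and $\mathcal D$. Second, Lemma A.1 applied to $X^{\mathcal D}$ stopped at $u_k$ gives
$$|Y_{u_k}^{\mathcal D}-\ell(e^{l_0}\cdots e^{l_{k-1}})|\le\varepsilon/2 .$$
Take the network of Theorem 4.2 for $n$, $R_2$ and accuracy $\varepsilon/(2+2|\ell|)$, and compose its output with $\ell$. It depends on neither $X$ nor $\mathcal D$. Together with (18), this proves (4). ∎

*Proof of Corollary 4.1.* For (a), use $\|X\|_{p,[s,t]}\le C|t-s|^{1/p}$ in (4).

For (b), Stone–Weierstrass approximates $F$ on $K$ by a linear functional of some $S_n(X)_{0,T}$. Apply Theorem 4.1 to the cut-off signature equation. The sum in (4) is at most $R^p\max_k\|X\|_{p,[u_k,u_{k+1}]}^{M+1-p}$. By compactness, this tends to zero with $\Delta\mathcal D$, uniformly on $K$.

For (c), the Stratonovich lift of time and Brownian motion is almost surely a $2/5$-Hölder rough path [8, Chapter 13]. Apply (a), with $p=5/2$ and $M=2$, to a Hölder ball of probability at least $1-\varepsilon$. ∎

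## D Proof of Theorem 5.1

### D.1 The case $p<2$

By rescaling into a non-flat piece and around a kink, $\sigma$-networks represent $x$ and $\max(x,0)$ exactly on any compact set. All states below are bounded, so we may take $\sigma$ to be ReLU. By Appendix C, it suffices to prove the conclusion of Theorem 4.2 for inputs $l_k\in E$ whose partial sums $x_k$ have $p$-variation at most $R$.

As a buffer we use the play operator [16]; the bounds below are familiar from the theory of truncated variation [19]. Fix $a>0$. In each coordinate, let $r_0=0$, let $r_{k+1}$ be $r_k+l_k$ clipped to $[-a,a]$, and put $\lambda_k=r_k+l_k-r_{k+1}$. Both $r_{k+1}$ and $\lambda_k$ are shallow networks of $(r_k,l_k)$. Set $L_k=\sum_{i<k}\lambda_i=x_k-r_k$.

Consider one coordinate. If $\lambda_k>0$ then $r_{k+1}=a$, and if $\lambda_k<0$ then $r_{k+1}=-a$. Group the nonzero $\lambda_k$ into maximal runs of one sign. From the end of one run (or from time $0$) to the end of the next, the increments satisfy $|\Delta x|\ge|\Delta L|+a$. Thus $|\Delta L|\le a^{1-p}|\Delta x|^p$, and
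$$\sum_k|\lambda_k|\le Ca^{1-p}R^p. \tag{19}$$
If $j<k$ and $L_k>L_j$, let $i$ and $i'$ be the first and last indices in $[j,k)$ at which $\lambda$ is positive. Then $x_{i'+1}-x_i\ge L_k-L_j$. The case $L_k<L_j$ is symmetric. So $L$ has $p$-variation at most $CR$, whatever $a$ is.

Since $|L_k-x_k|\le Ca$ and $p<2$, (R1) applies to the piecewise linear interpolations. For small $a$, it shows that $e^{\lambda_0}\cdots e^{\lambda_{k-1}}$ is as close as we wish to $e^{l_0}\cdots e^{l_{k-1}}$, uniformly in $k$ and $l$. Fix such an $a$.

The polynomial $P(y,v)=ye^v-y$ is a sum of smooth ridge functions. Interpolating these piecewise linearly gives a ReLU network $\mathcal N$ with $\operatorname{Lip}(\mathcal N-P)\le\varepsilon'$ on any prescribed ball. Keep $\lambda_{k-1}$ in the state, with $\lambda_{-1}=0$, and set
$$y_0=1,\qquad y_{k+1}=y_k+\mathcal N(y_k,\lambda_{k-1})-\mathcal N(y_k,0).$$
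Each step differs from multiplication by $e^{\lambda_{k-1}}$ by at most $\varepsilon'|\lambda_{k-1}|$. By (3) and (19), the total error is at most $C(a,R)\varepsilon'$. For a large ball and small $\varepsilon'$, the state stays in the ball. Finally, let $o_{k+1}$ be a shallow network approximating $y_ke^{\lambda_{k-1}}e^{l_k}$. ∎

### D.2 The case $p>2$

We may assume $d=2$ and $T=1$. Fix $p'\in(2,\min(p,3))$. Let $K$ consist of the lifts of the $G^2$-valued paths with $\|X_s^{-1}X_t\|\le C_0|t-s|^{1/p'}$, where $C_0$ is a large absolute constant. By Arzelà–Ascoli and interpolation, $K$ is compact in $p$-variation. Take $Y=S_2(X)$.

Consider any network, of width $H$. For $t\in\mathbb R^{H+1}$, let $\Gamma(t)$ be the loop that runs through $H+1$ squares in turn, the $i$-th having edges $(t_i,0)$, $(0,t_i)$, $(-t_i,0)$, $(0,-t_i)$. Its signed area is $|t|^2$. Give each edge its own partition interval. The inputs are then the edge vectors, whatever $M$ is.

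Fix any starting state. The state after reading $\Gamma(t)$ is affine in $t$ on each of at most $P$ convex polyhedra, one for each activation pattern. The number $P$ depends only on $H$ and $\sigma$. For any $a>0$, one of these polyhedra contains at least a fraction $1/P$ of the ball $|t|\le a$.

On that polyhedron, the linear part of the map sends $\mathbb R^{H+1}$ to $\mathbb R^H$, so it has a nonzero kernel vector. By Fubini's theorem, the intersection with the ball contains a segment parallel to this vector of length $2ca$, where $c=c(H,P)>0$. At one endpoint, $|t|^2$ exceeds its value at the midpoint by at least $c^2a^2$. By continuity, there are $t,t'$ in the ball that lead to the same state and satisfy
$$|t'|^2-|t|^2=c^2a^2 .$$
Follow both $\Gamma(t)$ and $\Gamma(t')$ by the same clockwise square of side $|t|$. We obtain two loops, of areas $0$ and $c^2a^2$, that lead to the same state.

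Take a large integer $m$ and $a=1/(c\sqrt m)$. Repeat the construction $m$ times, each time from the common state reached so far. Give all edges equal duration. This produces two closed paths, on one uniform partition, with the same final output and with areas $0$ and $1$. On one of them, the error is at least $1/2$.

It remains to check that both paths lie in $K$. Between times $i/m$ and $j/m$, each is closed and has area at most $|j-i|/m$. Each has speed at most $C_1\sqrt m$, where $C_1$ depends on $H$ and $\sigma$ but not on $m$. Splitting an increment at multiples of $1/m$ gives
$$\|X_s^{-1}X_t\|\le C|t-s|^{1/2}+CC_1m^{1/p'-1/2}|t-s|^{1/p'},$$
with $C$ absolute. For large $m$, both paths therefore lie in $K$, and the mesh is at most $\delta$. ∎
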